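# A Short Proof of the Bayesian Solution to Decentralized Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sensors send finite-valued messages to a fusion center, which must detect a geometrically distributed change time. The observations are conditionally independent, and each sensor knows only its current observation and all past messages. Veeravalli showed that the false alarm probability plus a multiple of the mean delay is minimized by monotone likelihood ratio quantizers that depend only on the posterior probability of change, together with a threshold test on that probability. A short, self-contained proof of this result is given. It treats finite and infinite horizons together, and obtains the existence and the form of optimal quantizers from one argument. The likelihood ratios may have atoms and may be zero or infinite. Uniqueness of the cost-to-go, and a geometric error bound for successive approximation, follow from a one-line estimate.

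*Index Terms*—Bayes problem, decentralized detection, dynamic programming, likelihood ratio quantizers, quickest change.

## I. INTRODUCTION

In Bayesian quickest detection, an observer trades the risk of a false alarm against the delay in announcing a change. When the change time is geometric and the observations are conditionally independent, with one law before the change and another after it, Shiryaev [1] showed that the observer should stop once the posterior probability of change crosses a threshold. (See [2] for an account of the field.)

Veeravalli [3] solved the version in which the decision maker receives only quantized data from several sensors, and all past messages are fed back to the sensors. His solution [3, Theorems 2–5] has four parts. Likelihood ratio quantizers are optimal. The posterior is a sufficient statistic. A threshold stopping rule with stationary quantizers is optimal over the infinite horizon. Finally, the cost-to-go is the unique fixed point of the dynamic programming (DP) operator.

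The proof in [3] starts from a finite-horizon DP on message histories. It finds the form of the quantizers by a person-by-person argument, establishes sufficiency and concavity by two inductions, and lets the horizon tend to infinity. Stationarity is then deduced from the uniqueness theorem. For sufficiency, the limit, and uniqueness, the reader is referred to [4]. The person-by-person argument presupposes that a minimizer exists; compactness results suited to this question are given by Tsitsiklis [5].

A similar finite-horizon route is followed for a related centralized model in [6]. General theory shortens some of the steps. The common information approach [7] reduces problems with shared histories to partially observed control problems, and the threshold rule follows quickly once the Bellman equation and concavity are available [8, Sec. III]. These arguments do not supply the optimal quantizers.

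The proof given here starts from the risk of an arbitrary policy, written as a sum over its tree of messages. Splitting the tree at its root gives sufficiency and the Bellman equation directly, even for the infinite horizon. Neither of the two inductions nor the limit of finite-horizon problems is needed. The quantizers come from minimizing a linear function, and stationarity does not depend on uniqueness. The only compactness used is that of closed bounded sets in Euclidean space, and no result from the references is assumed.

Several ingredients are classical. Linearity of the risk in the prior goes back to [9], and underlies the vector representation of value functions in [10]. The unnormalized Bellman equation appears, e.g., in [8, Sec. IV]. Linearizing a concave criterion is a familiar way to find optimal partitions [11] (see also [5]), and the lower envelope of lines is used in [3, Appendix]. The verification step is the usual one for nonnegative costs [12]. That a memoryless prior acts as a discount factor is known from centralized disorder problems [13]. What we contribute is their combination into a short complete proof, made possible by the coefficient bound in Lemma 1.

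Section II states the problem, and Section III solves it. Section IV concludes, and the Appendix contains the proof of the quantizer theorem.

## II. PROBLEM FORMULATION

The model is that of [3].

1) The change time $\Gamma$ satisfies $\mathsf P\{\Gamma=0\}=\nu$ and $\mathsf P\{\Gamma=i\}=(1-\nu)\rho(1-\rho)^{i-1}$ for $i\ge1$. Here $0\le\nu\le1$ and $0<\rho\le1$.

2) Sensor $\ell\in\{1,\dots,N\}$ observes $X_{\ell,k}$ at time $k\ge1$. Given $\Gamma$, all observations are independent. The density of $X_{\ell,k}$, with respect to a $\sigma$-finite measure $\mu_\ell$, is $f_0^{(\ell)}$ if $k<\Gamma$ and $f_1^{(\ell)}$ if $k\ge\Gamma$.

3) A *quantizer* for sensor $\ell$ is a measurable map $\phi_\ell$ into $\{0,\dots,D_\ell-1\}$. Its output has probability mass function (pmf) $q_j^{(\ell)}$ under $f_j^{(\ell)}$. We write $\boldsymbol\phi=(\phi_1,\dots,\phi_N)$, and $\mathbf d=(d_1,\dots,d_N)$ for a vector of messages.

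4) The string $I_k$ of the first $k$ message vectors is known to the fusion center at time $k$, and to every sensor by time $k+1$. A *policy* $\pi$ therefore assigns to each string either the instruction to stop or the quantizers $\boldsymbol\phi$ for the next observations. The first $k\ge0$ at which $I_k$ is assigned "stop" is the stopping time $\tau\le\infty$.

5) The *nodes* of $\pi$ are the strings with no proper prefix assigned "stop." For $n\in\{0,1,\dots,\infty\}$, the class $\Pi_n$ consists of the policies whose nodes have length at most $n$. We set $\infty-k=\infty$.

Given $c>0$ and a horizon $T\le\infty$, the problem is to minimize over $\Pi_T$ the Bayes risk

$$\mathsf P\{\tau<\Gamma\}+c\,\mathsf E(\tau-\Gamma)^+. \tag{1}$$

The passage from (1) to a constraint on the false alarm probability [3, Theorem 1] is a separate matter and is not treated here.

## III. BAYESIAN SOLUTION ON THE MESSAGE TREE

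Theorems 1–4 below together give the solution of [3]. They correspond, in order, to Theorems 3, 2, 4, and 5 of that paper. Horizons may be finite or infinite unless stated otherwise.

### A. Sufficient Statistic and Bellman Equation

For a node $s$ of length $k$, let

$$z_s=(x_s,y_s)=\big(\mathsf P\{I_k=s,\ \Gamma\le k\},\ \mathsf P\{I_k=s,\ \Gamma>k\}\big).$$

The root has weight $(\nu,1-\nu)$. On $\{I_k=s\}$, the posterior $p_k=\mathsf P(\Gamma\le k\mid I_k)$ equals $x_s/(x_s+y_s)$.

The probability of $\{I_k=s\}$ given $\Gamma=j$ is the same for all $j>k$. Hence a fraction $\rho$ of the mass $y_s$ belongs to $\{\Gamma=k+1\}$. If $\boldsymbol\phi$ is used at $s$, conditional independence now gives $z_{s\mathbf d}=M^{\boldsymbol\phi}_{\mathbf d}z_s$, where

$$M^{\boldsymbol\phi}_{\mathbf d}(x,y)=\Big((x+\rho y)\prod_{\ell}q_1^{(\ell)}(d_\ell),\ \ (1-\rho)\,y\prod_{\ell}q_0^{(\ell)}(d_\ell)\Big). \tag{2}$$

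In particular,

$$\sum_{\mathbf d}M^{\boldsymbol\phi}_{\mathbf d}(x,y)=\big(x+\rho y,\ (1-\rho)y\big). \tag{3}$$

Since $(\tau-\Gamma)^+$ counts the times $k$ with $\Gamma\le k<\tau$, the risk (1) equals

$$R_\pi=\sum_{\text{stopping nodes }s}y_s\;+\;c\sum_{\text{continuing nodes }s}x_s. \tag{4}$$

Use (2) and (4) to define $R_\pi(z)$ for any root weight $z=(x,y)\in[0,\infty)^2$. Each term in (4) is linear in $z$ with nonnegative coefficients. Thus, with $0\cdot\infty=0$,

$$R_\pi(x,y)=\alpha_\pi x+\beta_\pi y,\qquad \alpha_\pi,\beta_\pi\in[0,\infty].$$

Define

$$V_n(z)=\inf_{\pi\in\Pi_n}R_\pi(z),\qquad B_n(z)=\inf_{\boldsymbol\phi}\sum_{\mathbf d}V_n(M^{\boldsymbol\phi}_{\mathbf d}z). \tag{5}$$

Both functions are positively homogeneous. Stopping at once costs $y$, so $0\le V_n(z)\le y=V_0(z)$. We write $J_n(p)=V_n(p,1-p)$, $A_n(p)=B_n(p,1-p)$, and $J=J_\infty$.

*Theorem 1:* With horizon $T$, the minimum expected cost-to-go given $I_k$ is $J_{T-k}(p_k)$. Moreover, for $1\le n\le\infty$,

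$$V_n(x,y)=\min\{y,\ cx+B_{n-1}(x,y)\}. \tag{6}$$

*Proof:* The expected cost-to-go given $I_k=s$ is the part of (4) in the subtree rooted at $s$, divided by $x_s+y_s$. Its infimum is $V_{T-k}(z_s)/(x_s+y_s)=J_{T-k}(p_k)$.

A policy in $\Pi_n$ either stops at the root, at cost $y$, or consists of a first choice $\boldsymbol\phi$ and one policy $\pi_{\mathbf d}\in\Pi_{n-1}$ for each $\mathbf d$. In the second case,

$$R_\pi(z)=cx+\sum_{\mathbf d}R_{\pi_{\mathbf d}}(M^{\boldsymbol\phi}_{\mathbf d}z). \tag{7}$$

The finitely many $\pi_{\mathbf d}$ can be chosen independently of one another, so taking infima gives (6). $\square$

### B. Optimal Sensor Quantizers

All the regularity we need comes from the next lemma, which also shows that $J_n$ is concave and continuous.

*Lemma 1:* For each $n\le\infty$, there is a nonempty compact set $K_n\subset[0,c+1/\rho]\times[0,1]$ such that

$$V_n(z)=\min_{w\in K_n}w\cdot z\qquad\text{for all }z\in[0,\infty)^2.$$

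*Proof:* A policy with $\beta_\pi>1$ is never better than stopping at once, which has coefficients $(0,1)$. Discard all such policies. By (2), $M^{\boldsymbol\phi}_{\mathbf d}(0,1)\ge\rho M^{\boldsymbol\phi}_{\mathbf d}(1,0)$ in both coordinates. For a remaining policy that continues at the root, (7) therefore gives

$$1\ge\beta_\pi\ge\rho(\alpha_\pi-c).$$

Take $K_n$ to be the closure of the set of remaining pairs $(\alpha_\pi,\beta_\pi)$, $\pi\in\Pi_n$. $\square$

*Definition 1:* For a sensor with densities $f_0,f_1$ and $D$ messages, let $L=f_1/f_0$, with $L=\infty$ where $f_0=0$. A *monotone likelihood ratio quantizer* (MLRQ) has thresholds $0\le\lambda_1\le\dots\le\lambda_{D-1}\le\infty$, and sends the number of thresholds that are strictly less than $L$.

The cells are thus $[0,\lambda_1],(\lambda_1,\lambda_2],\dots,(\lambda_{D-1},\infty]$. This is the definition in [3], with $L=0$ placed in the first cell. No randomization is used at the thresholds. Let $\Phi_M$ denote the set of vectors of MLRQs.

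The following theorem is proved in the Appendix.

*Theorem 2:* For every $n\le\infty$ and every $z\in[0,\infty)^2$, the infimum over all quantizers that defines $B_n(z)$ is attained by some $\boldsymbol\phi\in\Phi_M$.

Fix such a minimizer $\boldsymbol\phi_n(p)$ for each $z=(p,1-p)$. By homogeneity, it is also a minimizer at every positive multiple of $z$. There are only countably many message strings, so no measurability in $p$ is required.

### C. The Optimal Policy

*Theorem 3:* For each $n\le\infty$, the equation

$$ca+A_n(a)=1-a$$

has exactly one solution $a_n\in[0,1]$. The following policy is optimal for horizon $T$. At time $k<T$, stop if $p_k>a_{T-k-1}$, and otherwise apply the MLRQs $\boldsymbol\phi_{T-k-1}(p_k)$ to the next observations. If $T$ is finite, stop at time $T$ at the latest.

In particular, for $T=\infty$, the minimum risk $J(\nu)$ is attained by the stationary MLRQs $\boldsymbol\phi_\infty(p_k)$ and the stopping time

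$$\tau=\inf\{k\ge0:\ p_k>a_\infty\}.$$

*Proof:* We first compare the two terms in (6). At $p=1$, we have $cp+A_n(p)=c>1-p$. For $p<1$, put $r=p/(1-p)$, so that

$$\frac{cp+A_n(p)}{1-p}=cr+B_n(r,1). \tag{8}$$

Increasing $r$ by $\delta$ raises the first coordinates of the vectors $M^{\boldsymbol\phi}_{\mathbf d}(r,1)$ by a total of $\delta$, and leaves the second coordinates unchanged. By Lemma 1, it raises $B_n(r,1)$ by an amount between $0$ and $(c+1/\rho)\delta$. Also, $0\le B_n(r,1)\le1-\rho$ by (3). Hence (8) is continuous and strictly increasing in $r$, starts below $1$, and tends to infinity. It equals $1$ at exactly one point $p=a_n$, and exceeds $1$ exactly when $p>a_n$.

Let the stated policy stop at nodes of probability zero. By the comparison just made and Theorem 2, it attains the minimum in (6) at every node of length less than $T$. Together with $V_0(z)=y$, this gives, at every node $s$ of length $k$,

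$$V_{T-k}(z_s)=\begin{cases}y_s,&\text{if the policy stops at }s,\\[2pt] cx_s+\sum_{\mathbf d}V_{T-k-1}(z_{s\mathbf d}),&\text{otherwise.}\end{cases}$$

Apply this identity $m$ times, starting at the root, and drop the remaining terms in $V$, which are nonnegative. The result is that $J_T(\nu)$ is at least the part of (4) contributed by nodes of length less than $m$. Since $m$ is arbitrary, the risk of the policy is at most $J_T(\nu)$. $\square$

*Remark 1:* The bounds on $B_n(r,1)$ give $\rho/(\rho+c)\le a_n\le1/(1+c)$. The case of nonintersecting curves allowed for in [3, Theorem 4] therefore never occurs. Also, $\tau<\infty$ almost surely, because the risk is finite.

### D. Uniqueness of $J$ and Successive Approximation

Define $g_{\mathbf d}$ and $h_{\mathbf d}$, which depend on $\boldsymbol\phi$ and $p$, by

$$(g_{\mathbf d},\ h_{\mathbf d}-g_{\mathbf d})=M^{\boldsymbol\phi}_{\mathbf d}(p,1-p).$$

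Thus $h_{\mathbf d}$ is the probability of the message $\mathbf d$, and $g_{\mathbf d}/h_{\mathbf d}$ is the updated posterior. The DP operator of [3] is

$$\mathcal TG(p)=\min\Big\{1-p,\ \ cp+\inf_{\boldsymbol\phi\in\Phi_M}\sum_{\mathbf d}h_{\mathbf d}\,G(g_{\mathbf d}/h_{\mathbf d})\Big\},$$

where terms with $h_{\mathbf d}=0$ are omitted. Let $\|G\|$ be the least $C\ge 0$ such that $|G(p)|\le C(1-p)$ on $[0,1]$, with $\|G\|=\infty$ if there is none. The concave functions bounded by $1-p$, among which uniqueness is asserted in [3], all have finite norm.

*Theorem 4:* The function $J$ is the only fixed point of $\mathcal T$ with finite norm. For $\eta(p)=1-p$ and finite $n$, we have $\mathcal T^n\eta=J_n$. These functions decrease to $J$, and

$$0\le J_n(p)-J(p)\le(1-\rho)^n(1-p). \tag{9}$$

*Proof:* Equation (6), Theorem 2, and homogeneity give $J_n=\mathcal TJ_{n-1}$ for $1\le n\le\infty$. Hence $J=\mathcal TJ$, and $J_n=\mathcal T^n\eta$ because $J_0=\eta$. The $J_n$ decrease and are at least $J$, since the classes $\Pi_n$ are nested.

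For $G,H$ of finite norm and any $\boldsymbol\phi$, (3) gives

$$\sum_{\mathbf d}h_{\mathbf d}\,\big|(G-H)(g_{\mathbf d}/h_{\mathbf d})\big|\le\|G-H\|\sum_{\mathbf d}(h_{\mathbf d}-g_{\mathbf d})=\|G-H\|(1-\rho)(1-p).$$

Taking infima and minima preserves this bound on the difference, so $\|\mathcal TG-\mathcal TH\|\le(1-\rho)\|G-H\|$. Uniqueness follows, and so does (9), because $\|\eta-J\|\le1$. $\square$

## IV. CONCLUSION

We have derived the Bayesian solution of [3], for finite and infinite horizons at once, from the tree formula (4). The bound (9) also tells in advance how many exact iterations of $\mathcal T$ suffice for a given accuracy, whatever the sensor statistics. The argument relies on full feedback and restricted local memory, which make a policy a single tree. It does not cover sensors that remember their raw observations.

## APPENDIX

*Proof of Theorem 2:* Consider first one sensor and a linear criterion

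$$\sum_{i=0}^{D-1}\big[u_i\,q_1(i)+v_i\,q_0(i)\big]=\int\big[u_{\phi(\xi)}f_1(\xi)+v_{\phi(\xi)}f_0(\xi)\big]\,\mu(d\xi), \tag{10}$$

with real coefficients $u_i,v_i$. The lower envelope of the lines $t\mapsto u_it+v_i$ on $[0,\infty)$ consists of $m\le D$ pieces. They lie on distinct lines of decreasing slope, with breakpoints $0<\lambda_1<\dots<\lambda_{m-1}<\infty$. According as $L$ lies in $[0,\lambda_1],(\lambda_1,\lambda_2],\dots,(\lambda_{m-1},\infty]$, send the index of the corresponding line.

This choice minimizes the integrand wherever $f_0>0$. It also does so where $f_0=0$, because the last line has the least slope. Setting the unused thresholds to $\infty$, we see that *an MLRQ with relabeled messages minimizes (10) over all quantizers.*

Now fix $n$ and $z$. Formula (2) makes sense for any array $\mathbf q=(q_0^{(\ell)},q_1^{(\ell)})_{\ell\le N}$ of pmfs, and we denote the resulting map by $M^{\mathbf q}_{\mathbf d}$. Take a minimizing sequence of quantizers for $B_n(z)$, and pass to a subsequence along which the arrays converge to some $\bar{\mathbf q}$. We do not need $\bar{\mathbf q}$ to come from quantizers. Since $V_n$ is continuous,

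$$B_n(z)=\sum_{\mathbf d}V_n(M^{\bar{\mathbf q}}_{\mathbf d}z).$$

For each $\mathbf d$, choose $w_{\mathbf d}\in K_n$ attaining the minimum of Lemma 1 at $M^{\bar{\mathbf q}}_{\mathbf d}z$, and set

$$F(\mathbf q)=\sum_{\mathbf d}w_{\mathbf d}\cdot M^{\mathbf q}_{\mathbf d}z.$$

Then $F(\bar{\mathbf q})=B_n(z)$, and $F(\mathbf q)\ge\sum_{\mathbf d}V_n(M^{\mathbf q}_{\mathbf d}z)$ for every $\mathbf q$.

When the pmfs of the other sensors are held fixed, (2) shows that $F$ is a linear function of the pair $(q_0^{(\ell)},q_1^{(\ell)})$, as on the left side of (10). Some relabeled MLRQ therefore does at least as well as every quantizer for sensor $\ell$. It then also does at least as well as the limiting pair $(\bar q_0^{(\ell)},\bar q_1^{(\ell)})$.

Starting from $\bar{\mathbf q}$, make this replacement for $\ell=1,\dots,N$ in turn. The value of $F$ never increases. We arrive at the array $\mathbf q^*$ of a vector $\boldsymbol\phi^*$ of relabeled MLRQs, and

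$$\sum_{\mathbf d}V_n(M^{\boldsymbol\phi^*}_{\mathbf d}z)\le F(\mathbf q^*)\le F(\bar{\mathbf q})=B_n(z).$$

Undoing the relabelings only permutes the terms on the left, and so gives a minimizer in $\Phi_M$. $\square$
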